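# Output and Welfare Effects of Dynamic Pricing: A Convex-Elasticity Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sells a fixed stock to a Poisson stream of myopic customers before a deadline. We compare revenue-maximizing dynamic pricing with the revenue-maximizing static price, for a smooth, time-invariant demand function whose elasticity increases with price. If the elasticity is a convex function of quantity, dynamic pricing strictly raises expected sales at every capacity and every horizon. If, in addition, pass-through is nondecreasing in price, it strictly raises social welfare, and it also raises consumers' surplus when pass-through is at least one. Linear, exponential, and logit demand satisfy both shape conditions. Among demand functions with constant pass-through, dynamic pricing is win–win at all capacities and horizons if and only if pass-through is at least one. Convexity in quantity cannot be weakened to convexity in any higher power of quantity, and welfare can fall under probit demand. Without either shape condition, we derive the leading-order effects in large markets with scarce capacity, where welfare rises and the effect on consumers depends on two statistics of demand.

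**Keywords:** dynamic pricing • static pricing • social welfare • consumers' surplus • pass-through

## 1. Introduction

Sellers of seats, rooms, and seasonal goods raise prices when stock runs low and cut them when it does not move. The firm gains from this freedom, since it could always keep its price fixed. Whether anyone else gains is less obvious. Markdowns bring in buyers who would have been excluded, whereas markups turn away buyers who would have been served.

A regulator weighing a limit on the practice, or a manager defending it, needs to compare two outcomes. In one, the firm prices dynamically to maximize revenue. In the other, the same firm chooses a single price to maximize revenue. Chen and Gallego (2019) pose this comparison in the model of Gallego and van Ryzin (1994). They resolve it for constant elasticity demand, where consumers' surplus is proportional to revenue under every policy. For exponential demand they find numerically that consumers gain, and for linear demand they show that consumers can lose. For general demand they leave the sign undetermined, noting that neither optimal policy usually has an explicit form.

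We show that the comparison can be made for a nonparametric class of demand functions without computing either policy.

### 1.1. Contributions and Main Results

Throughout, demand is smooth and time invariant, and its elasticity increases with price (Assumption 1). We make three contributions.

First, we prove an output theorem. If the elasticity is convex in quantity, dynamic pricing sells strictly more in expectation than the optimal static price, at every capacity and horizon (Theorem 1). The conclusion can fail if the elasticity is only convex in a higher power of quantity (Proposition 2).

Second, we sign the effect on welfare. Suppose also that *incidence*, an average of pass-through rates, is nondecreasing in price. Then
$$\text{welfare gain}\;>\;\text{incidence at the static price}\times\text{revenue gain}$$
at every capacity and horizon (Theorem 2). Welfare therefore always rises under linear, exponential, and logit demand. Consumers gain whenever this incidence is at least one, which proves Chen and Gallego's numerical finding for exponential demand. Some restriction on curvature is needed, because welfare can fall when valuations are normally distributed (Proposition 2).

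Third, without either shape condition, we compute the leading-order effects in large markets with scarce capacity (Theorem 3). This supplies a converse: with constant pass-through below one, there are capacities and horizons at which consumers lose.

Section 2 shows that the two policies obey a common pricing rule. Sections 3 and 4 treat output and welfare. Section 5 compares early and late customers. Proofs are in the appendix.

### 1.2. Literature Review

The closest work is Chen and Gallego (2019), which builds on the constant elasticity analysis of McAfee and te Velde (2008). Beyond the examples above, Chen and Gallego show that revenue-maximizing dynamic pricing is asymptotically optimal for welfare under scarce capacity. The market-clearing static price has the same property, so this does not rank the two regimes. Their general bound on consumers' surplus is relative to the surplus-maximizing policy. Dütting et al. (2016) compare dynamic and static prices in terms of revenue.

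Dupuis et al. (2015) find welfare gains from revenue management in a computational model. Williams (2022) estimates that dynamic airline pricing raises aggregate welfare, with the sign in a given market depending on whether prices respond mainly to demand shocks or to changing elasticity. We isolate the first channel. Stamatopoulos et al. (2019) study a different mechanism, based on replenishment and holding costs.

Our results parallel the theory of third-degree price discrimination, where curvature determines the effects on output and welfare (Robinson 1933, Varian 1985, Aguirre et al. 2010). With linear demands and all markets served, discrimination leaves output unchanged and lowers welfare. We find that dynamic pricing raises both. Chen and Schwartz (2015) obtain favorable welfare results when prices vary with exogenous costs. Here the costs are shadow prices generated by the policy itself, and both regimes ration through stockouts. We take the relation between incidence and pass-through from Weyl and Fabinger (2013), and the constant pass-through family from Bulow and Pfleiderer (1983).

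On the technical side, Xu and Hopp (2009) and Pang et al. (2015) use martingales to study price trends. Our Lemma 2 is in the spirit of Ball's (1995) comparison of birth processes with the Poisson process, and Lemma 3 uses the Neyman–Pearson argument.

## 2. Dynamic and Static Pricing

A firm has $c\ge1$ units and a horizon $T>0$. At price $p$, sales occur at Poisson rate $d(p)$ while stock lasts. Unsold units are worthless.

### 2.1. Demand and Consumers' Surplus

The function $d$ is nonincreasing, is positive below a choke price $\bar p\le\infty$, and tends to zero at $\bar p$. Its elasticity is $e(p)=-pd'(p)/d(p)$. The following assumption is in force throughout.

**Assumption 1.** The revenue rate $pd(p)$ has a unique maximizer $\hat p>0$. On an open interval containing $[\hat p,\bar p)$, $d$ is twice continuously differentiable, $d'<0$, and $e'>0$.

Thus $e(\hat p)=1$. Neither policy will use a price below $\hat p$. Let $\hat q=d(\hat p)$, let $P$ be the inverse demand on $(0,\hat q]$, and define
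$$r(q)=qP(q),\qquad \hat r=r(\hat q),\qquad \varepsilon(q)=e(P(q)).$$
The function $\varepsilon$ is the elasticity expressed in terms of quantity, and it is strictly decreasing. Since $r'=P(1-1/\varepsilon)$, we have $r''<0$.

Consumers earn surplus at rate $\mathcal S(p)=\int_p^\infty d(y)\,dy$. Because the elasticity is eventually bounded away from one, $\mathcal S$ is finite and $r(0+)=0$. Define
$$\mu(p)=\frac{p}{e(p)},\qquad m(p)=\frac{\mathcal S(p)}{d(p)},\qquad \rho(p)=\frac1{1-\mu'(p)},\qquad I(p)=\frac{m(p)}{\mu(p)}.$$
Here $m$ is the expected surplus of a buyer. For an unconstrained monopolist whose cost makes $p$ optimal, $\mu$ is the markup and $\rho$ is the *pass-through* of cost into price. The *incidence* $I$ is the ratio of consumers' surplus to that monopolist's profit.

Assumption 1 gives $\mu'<1/e\le1$, so $\rho>0$. The product $d(p)\mu(p)$ has derivative $-d(p)/\rho(p)$ and vanishes at $\bar p$. Hence
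$$I(p)=\frac{\int_p^{\bar p}d(y)\,dy}{\int_p^{\bar p}d(y)/\rho(y)\,dy},\qquad\text{and}\qquad m'(p)=I(p)-1. \tag{1}$$
Incidence is thus a weighted average of pass-through at higher prices. It is nondecreasing whenever $\rho$ is, that is, whenever $\mu$ is convex.

### 2.2. The Two Policies

With time-to-go $t$ and inventory $x$, the optimal dynamic revenue solves (Gallego and van Ryzin 1994)
$$\frac{\partial V(t,x)}{\partial t}=\max_p\, d(p)\,[\,p-\Delta V(t,x)\,],\qquad V(0,x)=V(t,0)=0, \tag{2}$$
where $\Delta V(t,x)=V(t,x)-V(t,x-1)$. The maximizer is the optimal price, and we write $q_x(t)$ for its sales rate.

A static price with sales rate $q$ sells $M(qT)$ units in expectation, where
$$M(u)=\mathbb E\min\{c,\operatorname{Pois}(u)\},\qquad M'(u)=\mathbb P(\operatorname{Pois}(u)<c).$$
Let $p_f$ maximize $pM(Td(p))$, and put $u_f=Td(p_f)$.

Expected sales, revenue, consumers' surplus, and social welfare are denoted by $Q$, $V$, $S$, and $W=V+S$. The subscript $D$ refers to the dynamic policy and $f$ to the price $p_f$.

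### 2.3. A Common Pricing Rule

Under the dynamic policy, let $Y_x(t)$ be the probability that stock remains at the deadline, starting from $(t,x)$. Starting from $(T,c)$, let $U$ be the event that stock remains. Let $\lambda_s$ be the sales rate at elapsed time $s$, with $\lambda_s=0$ after a sellout.

**Proposition 1.**

(a) *The rate $q_x(t)$ lies in $(0,\hat q]$, is strictly decreasing in $t$, and is nondecreasing in $x$. Moreover, $V_D>V_f$.*

(b) *We have $r(q_x(t))/\varepsilon(q_x(t))=\hat r\,Y_x(t)$, and*
$$\mathbb E\left[\frac1T\int_0^T\varepsilon(\lambda_s)\,ds\;\Big|\;U\right]=\frac{\int_0^TY_c(t)\,dt}{T\,Y_c(T)}. \tag{3}$$

(c) *The function $\eta(u)=M(u)/(uM'(u))$ is strictly increasing, and $u_f$ is the unique solution in $(0,\hat qT)$ of*
$$\varepsilon(u_f/T)=\eta(u_f). \tag{4}$$

Equations (3) and (4) are the same rule. Under the static price, the probability that stock remains after a selling period $t$ is $M'(u_ft/T)$, and substituting it for $Y_c(t)$ turns (3) into (4). The dynamic seller obeys the rule on average over the paths on which it fails to sell out.

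## 3. The Effect on Output

**Theorem 1.** *If $\varepsilon$ is convex on $(0,\hat q]$, then $Q_D>Q_f$ for every $c\ge1$ and $T>0$.*

The proof summarizes the dynamic policy by two numbers, $\bar u$ and $v$, defined by
$$\bar u=\mathbb E\left[\int_0^T\lambda_s\,ds\;\Big|\;U\right],\qquad M'(v)=\mathbb P(U).$$
The first is the average cumulative demand rate on paths that leave stock unsold. The second is the expected demand of a static policy with the same sellout probability. The next three lemmas do not use convexity.

**Lemma 1.** $Q_D\ge M(\bar u)$.

**Lemma 2.** $Q_D\ge M(v)$.

**Lemma 3.** *For $0<\theta<1$, $Y_c(\theta T)<M'(\theta v)$. Consequently, the right side of (3) is less than $\eta(v)$.*

When $\varepsilon$ is convex, Jensen's inequality, (3), and Lemma 3 give $\varepsilon(\bar u/T)<\eta(v)$. By (4), one of $\bar u$ and $v$ must exceed $u_f$. So the dynamic seller either sells out more often than the static seller, or generates more demand when it does not sell out. In either case it sells more.

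## 4. The Effects on Welfare and Consumers

### 4.1. From Output to Surplus

Higher output need not raise welfare, because a markdown may allocate a unit that a keener customer would have bought later. The next theorem bounds this effect using the firm's own gain.

**Theorem 2.** *Suppose that $\varepsilon$ is convex on $(0,\hat q]$ and $I$ is nondecreasing on $[\hat p,\bar p)$. Let $I_f=I(p_f)$ and $\kappa_f=m(p_f)-(I_f-1)p_f$. For every $c\ge1$ and $T>0$, we have $\kappa_f>0$ and*
$$S_D-S_f\;\ge\;(I_f-1)(V_D-V_f)+\kappa_f\,(Q_D-Q_f), \tag{5}$$
*with equality if $I$ is constant. In particular,*
$$W_D-W_f\;>\;I_f\,(V_D-V_f)\;>\;0,$$
*and $S_D>S_f$ whenever $I_f\ge1$.*

Under these conditions the firm's gain is never merely a transfer. If $I_f<1$, any loss to consumers is less than a fraction $1-I_f$ of that gain. If the hazard rate $1/\mu$ is nonincreasing above $p_f$, then (1) gives $I_f\ge1$, and both sides gain.

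### 4.2. Standard Demand Functions

Table 1 lists families satisfying Assumption 1 in which both $\varepsilon$ and $\mu$ are convex. Rescaling price or market size preserves these properties.

**Table 1.** Demand Functions Covered by Theorems 1 and 2

| Family | $d(p)$ | $\varepsilon(q)$ | $\mu(p)$ | Parameters |
|---|---|---|---|---|
| Linear | $(1-p)^+$ | $1/q-1$ | $1-p$ | |
| Exponential | $\exp(-p)$ | $-\ln q$ | $1$ | |
| Constant pass-through | $((1+\xi p)^+)^{-1/\xi}$ | $(1-q^\xi)/\xi$ | $1+\xi p$ | $\xi<1$ |
| Logit | $1/(1+\exp(p-a))$ | $(1-q)\left(a+\ln\frac{1-q}{q}\right)$ | $1+\exp(a-p)$ | $a\in\mathbb R$ |
| Weibull | $\exp(-p^k)$ | $-k\ln q$ | $p^{1-k}/k$ | $k\ge1$ |
| Burr | $(1+p^b)^{-k}$ | $bk(1-q^{1/k})$ | $(p+p^{1-b})/(bk)$ | $b,k\ge1$, $bk>1$ |

*Note.* The constant pass-through family has $I=\rho=1/(1-\xi)$. It includes linear demand ($\xi=-1$) and exponential demand ($\xi=0$, as a limit). For logit demand, $\varepsilon''(q)=1/(q^2(1-q))$.

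**Corollary 1.**

(a) *For every demand function in Table 1 and all $(T,c)$, dynamic pricing strictly raises expected sales and social welfare.*

(b) *In the constant pass-through family, $S_D>S_f$ for all $(T,c)$ if and only if $\rho\ge1$. In particular, dynamic pricing is always win–win for exponential demand.*

For linear demand, the welfare gain always exceeds half of the revenue gain. For logit demand with purchase probability $q$ at the static price, $I_f=-(1-q)\ln(1-q)/q$. If one shopper in ten is willing to pay that price, the welfare gain exceeds 94% of the revenue gain.

### 4.3. Discussion

Convexity of the elasticity cannot be dropped.

**Proposition 2.** *Let $c=1$.*

(a) *For every $k\in(0,1)$, there are $b>1/k$ and $T>0$ such that $d(p)=(1+p^b)^{-k}$ gives $Q_D<Q_f$.*

(b) *Let $d(p)=1-\Phi(p-a)$, where $\Phi$ is the standard normal distribution function. For each sufficiently large $a$, we have $Q_D<Q_f$ and $W_D<W_f$ for all sufficiently small $T$.*

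In part (a), the elasticity is affine in $q^{1/k}$. Theorem 1 therefore fails if convexity in $q$ is replaced by convexity in $q^\alpha$, for any $\alpha>1$. In the Burr family, the restriction $k\ge1$ is exactly what guarantees higher output for all $b$, $T$, and $c$.

Part (b) requires tightly concentrated valuations, but it matters for empirical work. Logit and probit demand are often treated as interchangeable. In this model, logit demand forces a positive welfare effect whatever its estimated parameters, and probit demand does not.

### 4.4. Large Markets

The next result needs only Assumption 1. Let $\phi$ be the standard normal density and $L(\zeta)=\phi(\zeta)-\zeta(1-\Phi(\zeta))$ the normal loss function.

**Theorem 3.** *Fix $\gamma\in(0,\hat q)$ and let $c\to\infty$ with $T=c/\gamma$. Evaluate $e$, $\mu$, and $I$ at the market-clearing price $p=P(\gamma)$, and let $\zeta=\Phi^{-1}(1-1/e)$. Then*
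$$\frac{Q_D-Q_f}{\sqrt c}\to L(\zeta),\qquad \frac{V_D-V_f}{\sqrt c}\to p\,\phi(\zeta),\qquad \frac{S_D-S_f}{\sqrt c}\to\mu\,[\,I\,L(\zeta)-(1-I)\zeta\,].$$
*The limit of $(W_D-W_f)/\sqrt c$ is strictly positive.*

Since $\zeta+L(\zeta)=L(-\zeta)>0$, consumers gain for large $c$ if
$$I>\frac{\zeta}{\zeta+L(\zeta)},$$
and lose if the inequality is reversed. They gain whenever $I\ge1$ or $e\le2$. When $e>2$, the static seller prices below market clearing to insure against unsold stock, and consumers may prefer that discount to dynamic pricing.

For $d(p)=1-p$, the boundary is $L(\zeta)=\zeta$, or $c/T\approx0.281$. In large markets, consumers thus lose once capacity is below about 56% of unconstrained monopoly sales. Their losses are not confined to extreme scarcity.

## 5. Extensions

### 5.1. Early and Late Customers

Chen and Gallego (2019) ask whether early customers fare better than late ones. Let $p_s$ be the dynamic price at elapsed time $s$, with $p_s=\bar p$ after a sellout. Then $\mathbb E\,\mathcal S(p_s)$ is the expected surplus rate at time $s$, counting zero for customers who find no stock.

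**Proposition 3.** *If $\rho$ is nondecreasing in price, then $\mathbb E\,\mathcal S(p_s)$ is nonincreasing in $s$. If $\rho$ is nonincreasing, it is nondecreasing in $s$. With constant pass-through, it does not depend on $s$.*

### 5.2. Seasonality and Variable Costs

If demand is $a(t)d(p)$ with $a$ positive and continuous, a change of clock reduces the model to ours with horizon $\int_0^Ta(t)\,dt$. Theorems 1 and 2 apply unchanged.

A cost $w$ per sale is handled by applying the results to $d(p+w)$, with revenue read as profit. Up to units, the logit and constant pass-through families are closed under this shift for $0\le w<\bar p$.

## 6. Conclusion and Future Research

Under Assumption 1, convex elasticity guarantees that dynamic pricing raises output. Adding nondecreasing incidence guarantees that it raises welfare. The level of incidence then bounds how much of the firm's gain can come from consumers.

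Several questions remain.

- **Decreasing incidence.** Our shape conditions are sufficient, and we do not claim that they are necessary. We do not know whether convex elasticity alone implies a welfare gain. For Weibull demand with $k<1$, Theorems 1 and 3 apply but Theorem 2 does not.
- **Changing valuations.** If elasticity varies over the horizon, dynamic pricing also discriminates among customer groups, and the derivation of (3) no longer applies.
- **Strategic customers and competition.** Our analysis covers a single seller facing myopic customers.

## Appendix. Proofs

### Proof of Proposition 1

For real $z$, let $\pi(z)=\max_{0\le q\le\hat q}\{r(q)-zq\}$. The maximizer $q(z)$ is unique and continuous, and $\pi'=-q(z)$. Since $\pi$ is Lipschitz, the system $\partial_tV=\pi(\Delta V)$ with the boundary conditions in (2) has a unique solution.

Put $z_x=\Delta V(\cdot,x)$, $q_x=q(z_x)$, $\pi_x=\pi(z_x)$, $\pi_0=0$, and $D_x=\pi_x-\pi_{x-1}$. Then
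$$z_x'=D_x,\qquad \pi_x'=-q_xD_x,\qquad D_x'=-q_xD_x+q_{x-1}D_{x-1}, \tag{6}$$
where the last term is absent for $x=1$. Also $D_1(0)=\hat r$ and $D_x(0)=0$ for $x>1$. Hence $\pi_1=D_1>0$, which forces $q_1>0$. By induction, $D_x$, $\pi_x$, and $q_x$ are positive for all $x$ and $t>0$.

Thus $z_x$ increases strictly from zero. Prices below $\hat p$ are then suboptimal in (2), so this solution solves (2), and $r'(q_x)=z_x$. It follows that $q_x$ decreases strictly in $t$. Since $\pi_x\ge\pi_{x-1}$, we have $z_x\le z_{x-1}$ and $q_x\ge q_{x-1}$ for $x\ge2$. (These monotonicity properties go back to Gallego and van Ryzin 1994.) At inventory $c$, a static price misses the maximum in (2) at all times but at most one, so $V_D>V_f$. This proves (a).

By (6), $\pi_x/\hat r$ solves the backward equation
$$Y_x'=-q_x(Y_x-Y_{x-1}),\qquad Y_x(0)=1\ (x\ge1),\qquad Y_0=0, \tag{7}$$
so it equals $Y_x$. Also $\pi_x=r(q_x)-q_xr'(q_x)=r(q_x)/\varepsilon(q_x)$.

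We now compute revenue in two ways. By (2), $V_D=\hat r\int_0^TY_c(t)\,dt$. If $X_s$ is the inventory at elapsed time $s$, then $Y_{X_s}(T-s)$ is the conditional probability of $U$ given the history up to $s$. Hence
$$V_D=\hat r\,\mathbb E\int_0^T\mathbf 1_{\{X_s>0\}}\,\varepsilon(\lambda_s)\,Y_{X_s}(T-s)\,ds=\hat r\,\mathbb E\left[\mathbf 1_U\int_0^T\varepsilon(\lambda_s)\,ds\right].$$
Dividing both expressions by $\hat rTY_c(T)$ proves (b).

For (c), the identity $M(u)=uM'(u)+c\,\mathbb P(\operatorname{Pois}(u)>c)$ gives
$$\eta(u)=1+c\,\frac{\sum_{j\ge c}u^j/(j+1)!}{\sum_{j<c}u^j/j!},$$
which increases strictly from $1$. Since $M(u)/u$ is decreasing, prices below $\hat p$ earn less than $\hat p$. On $(0,\hat q]$, the derivative of $\ln[P(q)M(qT)]$ with respect to $\ln q$ is $1/\eta(qT)-1/\varepsilon(q)$. This is strictly decreasing, positive near $0$, and negative at $\hat q$. ∎

### Proof of Lemma 1

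Construct the sales process from independent unit exponentials $\omega=(\omega_1,\dots,\omega_c)$. The $k$th sale occurs when the sales rate, integrated since the previous sale, reaches $\omega_k$. Let $\Gamma=\sum_k\omega_k$. Then $M'(u)=\mathbb P(\Gamma>u)$ and $M(u)=\mathbb E\min\{\Gamma,u\}$.

Let $\Lambda=\int_0^T\lambda_s\,ds$. We have $\mathbb E\Lambda=Q_D$, and $\Lambda=\Gamma$ on the sellout event $U^c$. Therefore
$$Q_D=\mathbb E\,[\,\Gamma\,\mathbf 1_{U^c}+\bar u\,\mathbf 1_U\,]\ge\mathbb E\min\{\Gamma,\bar u\}=M(\bar u).\qquad∎$$

### Proof of Lemma 2

Let $\ell_k(s)=q_{c-k+1}(T-s)$ be the rate of the $k$th sale. By Proposition 1(a), $\ell_1\ge\dots\ge\ell_c>0$. Let $F_k(s)$ be the probability of at least $k$ sales by time $s$, and let $G_k(u)=\mathbb P(\operatorname{Pois}(u)\ge k)$. Then
$$F_k'=\ell_k(F_{k-1}-F_k),\qquad G_k'=G_{k-1}-G_k.$$
Define $u_k(s)$ by $G_k(u_k(s))=F_k(s)$. It is continuous on $[0,T]$, zero at $s=0$, and positive and differentiable for $s>0$.

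We show by induction that $u_k'\ge\ell_k$ and $u_{k+1}\le u_k$. First, $u_1'=\ell_1$. Suppose $u_k'\ge\ell_k$ for some $k<c$, and put $H=G_{k+1}(u_k)$. Since $F_k\ge H$,
$$H'=u_k'(F_k-H)\ge\ell_{k+1}(F_k-H).$$
Thus $(H-F_{k+1})'\ge-\ell_{k+1}(H-F_{k+1})$, and $H-F_{k+1}$ vanishes at $s=0$. Hence $H\ge F_{k+1}$, that is, $u_k\ge u_{k+1}$. The two expressions for $F_{k+1}'$ give
$$u_{k+1}'\,[\,G_k(u_{k+1})-F_{k+1}\,]=\ell_{k+1}\,[\,G_k(u_k)-F_{k+1}\,].$$
The left bracket is positive and no larger than the right one, so $u_{k+1}'\ge\ell_{k+1}$.

Finally, $u_c(T)=v$, and so
$$Q_D=\sum_{k=1}^cG_k(u_k(T))\ge\sum_{k=1}^cG_k(v)=M(v).\qquad∎$$

### Proof of Lemma 3

On the horizon $\theta T$, consider the auxiliary policy with rates $\tilde q_x(t)=q_x(t/\theta)$. By Proposition 1(a), $\tilde q_x(t)<q_x(t)$ for $t>0$. Let $\tilde Y$ be its probability of leaving stock unsold.

Evaluate $Y_x(t)$ along the auxiliary process. By (7), its drift at a state with $x\ge1$ is $(q_x-\tilde q_x)(Y_x-Y_{x-1})$, which is positive because $D_x>0$. Its terminal value is the indicator of unsold stock. Dynkin's formula gives
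$$Y_c(\theta T)<\tilde Y. \tag{8}$$

In the construction of Lemma 1, write the sellout event of the optimal policy on horizon $T$ as $\{\omega\in A\}$. Then $\mathbb P(\omega\in A)=\mathbb P(\Gamma\le v)$. Over corresponding time intervals, the auxiliary policy's integrated rates are $\theta$ times those of the optimal policy. It therefore sells out exactly when $\omega/\theta\in A$.

The density of $\omega/\theta$ relative to that of $\omega$ is $\psi(\Gamma)$, where $\psi(y)=\theta^c\exp((1-\theta)y)$ is increasing. Pointwise,
$$(\mathbf 1_{\{\omega\in A\}}-\mathbf 1_{\{\Gamma\le v\}})\,(\psi(\Gamma)-\psi(v))\ge0.$$
Taking expectations, we obtain
$$1-\tilde Y=\mathbb E[\psi(\Gamma)\mathbf 1_{\{\omega\in A\}}]\ge\mathbb E[\psi(\Gamma)\mathbf 1_{\{\Gamma\le v\}}]=\mathbb P(\Gamma\le\theta v).$$
Together with (8), this gives $Y_c(\theta T)<M'(\theta v)$. Integrating over $\theta$ yields $T^{-1}\int_0^TY_c(t)\,dt<M(v)/v$. Divide by $Y_c(T)=M'(v)$. ∎

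### Proof of Theorem 1

Jensen's inequality, (3), and Lemma 3 give $\varepsilon(\bar u/T)<\eta(v)$. If both $\bar u\le u_f$ and $v\le u_f$, then monotonicity and (4) give
$$\varepsilon(\bar u/T)\ge\varepsilon(u_f/T)=\eta(u_f)\ge\eta(v),$$
a contradiction. Since $M$ is strictly increasing, Lemmas 1 and 2 imply
$$Q_D\ge M(\max\{\bar u,v\})>M(u_f)=Q_f.\qquad∎$$

### Proof of Theorem 2

Let $\kappa(p)=m(p)-(I(p)-1)p=p-(e(p)-1)m(p)$. Because $e$ is strictly increasing,
$$p\,d(p)=\int_p^{\bar p}(e(y)-1)\,d(y)\,dy>(e(p)-1)\,\mathcal S(p).$$
So $\kappa>0$ on $[\hat p,\bar p)$, under Assumption 1 alone.

By (1), $m$ is convex with slope $I_f-1$ at $p_f$. Multiplying its tangent inequality by $d(p)$ gives
$$\mathcal S(p)\ge\kappa_f\,d(p)+(I_f-1)\,p\,d(p)\qquad(\hat p\le p<\bar p).$$
Equality holds at $p_f$, and everywhere if $I$ is constant. Integrate along each policy while stock lasts, take expectations, and subtract. This gives (5). The remaining claims follow from $Q_D>Q_f$ and $V_D>V_f$. ∎

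### Proof of Corollary 1

Part (a) and the sufficiency in (b) follow from Theorems 1 and 2. If $\rho<1$, then $\xi<0$, so $\varepsilon(\gamma)\to\infty$ as $\gamma\to0$. In Theorem 3, $\zeta\to\infty$ and $L(\zeta)\to0$, while $I=\rho<1$. Hence $S_D<S_f$ for a small fixed $\gamma$ and large $c$. ∎

### Proof of Proposition 2

Rescale time so that $\hat q=1$. With $c=1$,
$$v=\int_0^Tq_1(t)\,dt,\quad Q_D=1-\exp(-v),\quad Q_f=1-\exp(-u_f),\quad \eta(u)=\frac{\exp(u)-1}{u}.$$
Use the elasticity $y$ as a coordinate, writing $q(y)$ for the inverse of $\varepsilon$. By (6), $q_1\,dt=-d\ln\pi_1$, and $\pi_1=Pq/y$. Along the dynamic price path, therefore,
$$dv=q\,dt=\frac{dy}{y}-\Big(1-\frac1y\Big)\frac{dq}{q},\qquad y=1\text{ at }t=0. \tag{9}$$

(a) Put $\alpha=1/k>1$, $\sigma=k/(bk-1)$, and $w=y-1$, so that $q=(1-\alpha\sigma w)^{1/\alpha}$. Fix $u>0$, write $K=\exp(u)$, and let $b\to\infty$, so that $\sigma\to0$.

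Let $T_D$ and $T_f$ be the horizons at which $v=u$ and $u_f=u$, respectively. Then $T_D=\int_0^u dv/q$ and $T_f=u/q(\eta(u))$. Uniformly for bounded $y$,
$$\frac1q=1+\sigma w+\frac{1+\alpha}{2}\sigma^2w^2+O(\sigma^3),\qquad dv=(1+\sigma w+O(\sigma^2))\frac{dy}{y}.$$
The dynamic path reaches $v=u$ at $y=K-\sigma K(K-1-u)+O(\sigma^2)$. Consequently,
$$\int_0^u y\,dv=K-1+\sigma\Big(uK-\frac{K^2-1}{2}\Big)+O(\sigma^2),\qquad\int_0^u y^2\,dv=\frac{K^2-1}{2}+O(\sigma).$$
Since $u\eta(u)=K-1$,
$$\lim_{\sigma\to0}\frac{T_D-T_f}{\sigma^2}=\frac{(\alpha-1)(K^2-1)}{4}+uK-\frac{(1+\alpha)(K-1)^2}{2u}.$$
This is positive for large $u$. Fix such a $u$ and take $b$ large. Then $T_D>T_f$, so at horizon $T_f$ we have $v<u=u_f$.

(b) We first expand in $T$ for any infinitely differentiable demand satisfying Assumption 1. Evaluate $\rho$, $\mu$, $m$, and $I$ at $\hat p$, where $\mu=\hat p$. The relations $dq/dy=-q/(1-y\mu')$ and $dp/dy=\mu/(1-y\mu')$ give
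$$q=1-\rho w+\tfrac12\beta w^2+O(w^3),\qquad\beta=\rho-\mu\mu''\rho^3.$$
By (9), $w=t+(1-2\rho)t^2/2+O(t^3)$. By (4), the static price has $w=u_f/2+u_f^2/6+O(u_f^3)$. Hence
$$v=T-\frac{\rho T^2}{2}+\frac{\beta-\rho+2\rho^2}{6}\,T^3+O(T^4),$$
$$u_f=T-\frac{\rho T^2}{2}+\Big(\frac\beta8-\frac\rho6+\frac{\rho^2}{4}\Big)T^3+O(T^4).$$
It follows that
$$Q_D-Q_f=\frac{\beta+2\rho^2}{24}\,T^3+O(T^4)=\frac{\rho T^3}{24}\,(1+2\rho-\mu\mu''\rho^2)+O(T^4). \tag{10}$$

Given a dynamic sale, its time-to-go has density proportional to $q_1(t)\exp(\int_0^tq_1)=1+(1-\rho)t+O(t^2)$. Up to $O(T^3)$, the sales rate at that moment therefore has mean $u_f/T+(\beta+4\rho^2-2\rho)T^2/24$ and variance $\rho^2T^2/12$.

Welfare per sale is $g(q)=P(q)+m(P(q))$, with $g(1)=\hat p+m$, $g'(1)=-m$, and $g''(1)=2m-\hat p$. Expanding $g$ around $u_f/T$ gives
$$\begin{aligned}W_D-W_f&=\frac{T^3}{24}\big[(\hat p+m)(\beta+2\rho^2)-m(\beta+4\rho^2-2\rho)+(2m-\hat p)\rho^2\big]+O(T^4)\\&=\frac{\hat p\rho T^3}{24}\,(1+\rho+2I-\mu\mu''\rho^2)+O(T^4).\end{aligned} \tag{11}$$

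Probit demand has an increasing hazard rate and satisfies Assumption 1. With $x=\hat p-a$,
$$\mu=\frac{1-\Phi(x)}{\phi(x)},\qquad\rho=\frac1{2-x\mu},\qquad\mu''=(1+x^2)\mu-x.$$
Since $a=\mu-x$, we have $x\to-\infty$ as $a\to\infty$. Then $\mu$ grows faster than any power of $|x|$, while $m\sim|x|$. Thus $\rho$ and $I$ are $o(x^{-2})$, and $\mu\mu''\rho^2=1+x^{-2}+o(x^{-2})$. The leading coefficients in (10) and (11) are negative for large $a$. ∎

### Proof of Theorem 3

Let $g(q)$ be the payoff per sale at rate $q$. We take $g=1$, $g=P$, and $g=m\circ P$ for sales, revenue, and consumers' surplus, respectively.

*Static price.* For fixed $\zeta'$, the central limit theorem and uniform integrability give
$$\eta(c+\zeta'\sqrt c)\to\frac1{1-\Phi(\zeta')},\qquad\frac{c-M(c+\zeta'\sqrt c)}{\sqrt c}\to L(\zeta').$$
By (4) and monotonicity, $u_f=c+\zeta\sqrt c+o(\sqrt c)$. Since $M$ is 1-Lipschitz, the static total is
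$$g(u_f/T)M(u_f)=c\,g(\gamma)+\sqrt c\,[\,\gamma g'(\gamma)\zeta-g(\gamma)L(\zeta)\,]+o(\sqrt c). \tag{12}$$

*Dynamic revenue.* We show that $V_D\ge Tr(\gamma)-O(T^{1/3})$ by resetting the price once. This is a standard device (Reiman and Wang 2008), and Jasin (2014) gives sharper bounds.

Let $\tau=T^{2/3}$ and $0<\delta<\min\{\gamma,\hat q-\gamma\}$. Charge $p$ for a period $T-\tau$, and write the Poisson demand in that period as $\gamma(T-\tau)-Z$. If $|Z|\le\delta\tau$, then $n=\gamma\tau+Z>0$ units remain. Use the rate $n/\tau$ thereafter, which sells at least $n-\sqrt n$ more units in expectation. On this event, the conditional expected revenue is at least
$$p\,[\gamma(T-\tau)-Z]+\tau\,r(\gamma+Z/\tau)-O(\sqrt\tau)\ge Tr(\gamma)-\mu Z-O(Z^2/\tau+\sqrt\tau).$$
Now $\mathbb EZ=0$ and $\mathbb EZ^2\le\gamma T$. By Chernoff's bound, $\mathbb P(|Z|>\delta\tau)$ decays faster than any power of $T$. The bound follows.

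*Other dynamic totals.* Let $B(q)=r(\gamma)+r'(\gamma)(q-\gamma)-r(q)$. Since $r''<0$, there is $b_0>0$ with $B(q)\ge b_0(q-\gamma)^2$ on $[0,\hat q]$. Moreover,
$$Tr(\gamma)-V_D=r'(\gamma)(c-Q_D)+\mathbb E\int_0^TB(\lambda_s)\,ds.$$
Both terms on the right are nonnegative and $r'(\gamma)>0$. So $c-Q_D$ and $\mathbb E\int_0^T(\lambda_s-\gamma)^2ds$ are $O(T^{1/3})$.

The function $qg(q)$, set to zero at $q=0$, is bounded on $[0,\hat q]$ and twice continuously differentiable near $\gamma$. It therefore differs from its tangent at $\gamma$ by $O((q-\gamma)^2)$ on the whole interval. Hence the dynamic total is $c\,g(\gamma)+O(T^{1/3})$.

*Comparison.* Subtract (12) and use $\gamma P'(\gamma)=-\mu$ and $m'=I-1$. The three limits are
$$L(\zeta),\qquad pL(\zeta)+\mu\zeta,\qquad mL(\zeta)+(I-1)\mu\zeta.$$
These are the stated values, because $\mu=p(1-\Phi(\zeta))$ and $m=\mu I$. The last two sum to $Ip\,\phi(\zeta)+\kappa(p)L(\zeta)$, and $\kappa(p)>0$ by the first step in the proof of Theorem 2. ∎

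### Proof of Proposition 3

By Proposition 1(b), $d(p_s)\mu(p_s)=\hat r\,Y_{X_s}(T-s)$, with both sides zero after a sellout. This process is a bounded martingale.

The quantity $d(p)\mu(p)$ decreases strictly in $p$, so $\mathcal S$ is a function of it. This function is continuous on $[0,\hat r]$, vanishes at zero, and has derivative $\rho(p)$. It is concave if $\rho$ is nondecreasing in price and convex if $\rho$ is nonincreasing. Conditional Jensen's inequality completes the proof. ∎
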